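\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Limits of the Hadamard multiplier rule]{Limits of the Hadamard multiplier rule for problems with a compact state equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yilmaz showed that Hadamard differentiability can replace Fr\'echet differentiability in the multiplier rule for finitely many constraints. We add a state equation $y=F(u,y)$ in a separable Banach space, where $F$ is continuous and where $F$ and its differential are compact in $y$. The Fr\'echet rule survives, but the Hadamard rule does not. If the nonlinear part of $F$ is Lipschitzian in $y$ with slopes in a closed bounded convex symmetric set $C$, we prove that the Hadamard rule holds for all such problems if and only if $C$ contains no path which eventually leaves every ball of radius less than one. We compute the resulting thresholds in several cases. On a range of constants in $\ell^\beta$, the multiplier rule holds although the conclusion of Lyusternik's theorem fails.
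\end{abstract}
\maketitle

\section{Introduction}
We study how far the multiplier rule of Yilmaz \cite{Y} extends to infinitely many equality constraints.

For finitely many constraints, Halkin \cite{H}, Michel \cite{M} and Blot \cite{B} obtained the conditions of Fritz John from Fr\'echet differentiability at the solution alone, the equality constraints being continuous nearby. Yilmaz moved the rule to normed spaces and weakened Fr\'echet differentiability to Hadamard differentiability. His proof combines Schauder's fixed-point theorem with the uniform convergence of difference quotients on compact sets. Both tools are infinite-dimensional, but he applies them only to a polytope. One may therefore expect the rule to extend to an equation $y=F(u,y)$ with $F$ compact. Under Fr\'echet differentiability this extension is a routine use of Schauder's theorem. We show that it is false under Hadamard differentiability, and we identify the obstruction.

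The recent rules for Banach-valued equality constraints known to us make other assumptions. Bachir and Blot \cite{BB} and Bachir and Lyu \cite{BLy} weaken the differentiability of the objective and of the inequalities, but keep Fr\'echet differentiability for the equality. Jourani and Silva \cite{JS} allow a G\^ateaux differentiable equality under an error bound. Following Ekeland, they derive this bound from uniform surjectivity of the differentials on a whole neighborhood. We assume neither an error bound nor differentiability away from the solution.

The closest work in spirit concerns bifurcation. Ev\'equoz and Stuart \cite{ES} showed that a Hadamard differential can describe the small solutions of an equation incorrectly. Stuart \cite{S} recovered the classical conclusions when the Lipschitz constant of the remainder is small relative to an essential conditioning number of the differential. The positive results that we obtain for balls and ellipsoids are of this known type. Lipschitz conditions relative to a set appear in Thibault \cite{T}.

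Our contributions, for compact state equations in a separable Banach space, are the following.
\begin{itemize}
\item We characterize the closed bounded convex symmetric sets $C$ for which a Lipschitz condition with slopes in $C$ guarantees the Hadamard rule: $C$ must contain no \emph{escaping path}. No borderline case is left open. If only the size of the remainder is controlled by $C$, the exact condition is compactness of $C$.
\item We show that the criterion depends on connectedness, and not only on a measure of noncompactness. For the ball of radius $L$ of $\ell^\alpha$ inside $\ell^\beta$, $1\le\alpha<\beta<\infty$, the rule is guaranteed exactly when $L<2^{1/\alpha-1/\beta}$. The conclusion of Lyusternik's theorem can fail from $L=1$ on.
\item We show that differentiability along finite-dimensional subspaces, which is all that the proof in \cite{Y} uses, no longer suffices, even when a compact set controls the size of the remainder.
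\end{itemize}

Section 2 contains the statements and Section 3 the tools. In Section 4 we prove the multiplier rule, by extracting an escaping path from any failure of it. In Section 5 we construct the counterexamples. Section 6 computes the thresholds, and Section 7 gives two further examples.

\section{Statements of the Main Results}
Let $U$ be a real normed space and $Y$ a real separable Banach space. We endow $E=U\times Y$ with the norm $\|u\|+\|y\|$ and set $\pi(u,y)=y$. Let $\Omega\subset E$ be open, let $p,q\ge0$, and let $f,g_i,h_j:\Omega\to\R$ and $F:\Omega\to Y$. Our problem is
\[
({\mathcal Q})
\left\{
\begin{array}{cl}
{\rm Maximize} & f(x)\\
{\rm subject\; to} & x=(u,y)\in\Omega\\
 & \forall i\in\{1,\dots,p\},\ g_i(x)\ge0\\
 & \forall j\in\{1,\dots,q\},\ h_j(x)=0\\
 & y=F(x).
\end{array}\right.
\]
At a solution $\hat x=(\hat u,\hat y)$ we use the following assumptions.
\begin{itemize}
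\item[(i)] The function $f$, and each $g_i$ with $g_i(\hat x)=0$, is Hadamard differentiable at $\hat x$. The other $g_i$ are lower semicontinuous and G\^ateaux differentiable at $\hat x$.
\item[(ii)] The mappings $F$ and $h=(h_1,\dots,h_q)$ are continuous near $\hat x$ and Hadamard differentiable at $\hat x$.
\item[(iii)] There is a neighborhood $U_0\times Y_0\subset\Omega$ of $\hat x$ such that $F(K\times Y_0)$ is relatively compact for each compact $K\subset U_0$. The linear operator $W:y\mapsto D_HF(\hat x)(0,y)$ is compact.
\end{itemize}
We set $H(x)=(y-F(x),h(x))$, $A=D_HH(\hat x)$ and
\[
R(x)=F(x)-F(\hat x)-D_HF(\hat x)(x-\hat x).
\]
A \emph{disc} is a nonempty closed bounded convex symmetric subset of $Y$. A disc $C$ can control the size of $R$ or its slopes:
\begin{itemize}
\item[$(S_C)$] $R(x)\in\|x-\hat x\|\,C$ for all $x$ near $\hat x$;
\item[$(L_C)$] $R(u,y)-R(u,y')\in\|y-y'\|\,C$ for all $(u,y),(u,y')$ near $\hat x$.
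\end{itemize}
For instance, let $R=T\circ G$ with $T$ bounded linear and $G$ $L$-Lipschitzian in $y$. Then $(L_C)$ holds with $C$ the closure of $T(\overline B(0,L))$.

\begin{definition}
A \emph{path} in $C$ is a continuous mapping $\gamma:[0,\infty[\,\to C$. It is \emph{escaping} when
\[
\forall a\in Y,\qquad \liminf_{s\to\infty}\|\gamma(s)-a\|\ge1.
\]
Escaping sequences are defined in the same way. We set
\[
\kappa(C)=\sup_{\gamma}\ \inf_{a\in Y}\ \liminf_{s\to\infty}\|\gamma(s)-a\|,
\]
where $\gamma$ runs over all paths in $C$.
\end{definition}
Thus $\kappa(LC)=L\kappa(C)$ for $L>0$. The disc $C$ contains an escaping path if $\kappa(C)>1$, and contains none if $\kappa(C)<1$.

\begin{theorem}\label{rule}
Let $\hat x$ be a solution of $({\mathcal Q})$ satisfying {\rm(i)--(iii)} and one of the following conditions.
\begin{itemize}
\item[(iv)] $F$ is Fr\'echet differentiable at $\hat x$.
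\item[(v)] $(S_C)$ holds for a compact disc $C$.
\item[(vi)] $(L_C)$ holds for a disc $C$ which contains no escaping path.
\end{itemize}
Then there are $\lambda_0,\dots,\lambda_p\in\R_+$, $\mu_1,\dots,\mu_q\in\R$ and $y^*\in Y^*$ such that
\begin{itemize}
\item[(a)] $(\lambda_0,\dots,\lambda_p,\mu_1,\dots,\mu_q,y^*)\ne0$;
\item[(b)] $\lambda_ig_i(\hat x)=0$ for $1\le i\le p$;
\item[(c)] $\lambda_0D_Hf(\hat x)+\sum_{i}\lambda_iD_Gg_i(\hat x)+\sum_{j}\mu_jD_Hh_j(\hat x)+y^*\circ(\pi-D_HF(\hat x))=0$.
\end{itemize}
If $A$ is onto, we can require
\begin{itemize}
\item[(d)] $(\lambda_0,\dots,\lambda_p)\ne0$.
\end{itemize}
If, in addition, some $v_0\in\ker A$ satisfies $D_Gg_i(\hat x)v_0>0$ whenever $g_i(\hat x)=0$, we can require
\begin{itemize}
\item[(e)] $\lambda_0=1$.
\end{itemize}
\end{theorem}

For $Y=\{0\}$ this is \cite[Theorem 2.2]{Y}. Case (iv) is included for comparison and is not claimed as new. We say that \emph{the multiplier rule holds} when (a), (b), (c) can be satisfied.

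\begin{theorem}\label{counter}
Let $C$ be a disc. In each case below there is a problem $({\mathcal Q})$, with $U=\R$ and $p=q=0$, which has $\hat x=0$ as a solution, satisfies {\rm(i)--(iii)} with $D_HF(0)=0$, and violates the multiplier rule.
\begin{itemize}
\item[(a)] If $C$ contains an escaping path, the problem can be chosen to satisfy $(L_C)$.
\item[(b)] If $C$ is not compact, it can be chosen to satisfy $(S_C)$.
\item[(c)] If $\kappa(C)>1$, it can be chosen so that $(L_C)$ holds, $f$ is linear, $F$ is Lipschitzian with values in a compact curve, and $0$ is the only feasible point.
\end{itemize}
\end{theorem}

These two theorems give the announced characterizations.

\begin{corollary}
Let $C$ be a disc. The multiplier rule holds for all problems satisfying {\rm(i)--(iii)} and $(L_C)$ if and only if $C$ contains no escaping path. It holds for all problems satisfying {\rm(i)--(iii)} and $(S_C)$ if and only if $C$ is compact.
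\end{corollary}

The next theorem applies in particular to compact discs, hence to case (v).

\begin{theorem}\label{finite}
Let $C$ be a disc with infinite-dimensional span. There is a problem $({\mathcal Q})$, with $U=\R$, $p=q=0$, $f$ continuous linear and solution $0$, such that
\begin{itemize}
\item[(a)] $F$ is continuous, has relatively compact range, and $F(x)\in\|x\|C$;
\item[(b)] the restriction of $F$ to each finite-dimensional subspace is Fr\'echet differentiable at $0$, with differential $0$;
\item[(c)] the multiplier rule, written with $D_GF(0)$, fails.
\end{itemize}
\end{theorem}

Finally we compute $\kappa$. Let $\chi(C)$ be the Hausdorff measure of noncompactness of $C$, that is, the infimum of the $c>0$ such that finitely many balls of $Y$ of radius $c$ cover $C$.

\begin{theorem}\label{values}
Let $Y$ be infinite-dimensional.
\begin{itemize}
\item[(a)] Every disc satisfies $\frac12\chi(C)\le\kappa(C)\le\chi(C)$.
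\item[(b)] If $C=\overline B(0,1)$, then $\kappa(C)=1$.
\item[(c)] If $Y$ is a Hilbert space and $C=T(\overline B(0,1))$ with $T\in{\mathcal L}(Y,Y)$, then $\kappa(C)$ is the essential norm $\|T\|_e$.
\item[(d)] Let $1\le\alpha<\beta\le\infty$, let $Y=\ell^\beta$ (or $c_0$ if $\beta=\infty$), and let $C$ be the closed unit ball of $\ell^\alpha$. Then $\chi(C)=1$ and $\kappa(C)=2^{1/\beta-1/\alpha}$.
\end{itemize}
In {\rm(b)--(d)} the supremum defining $\kappa(C)$ is attained. Hence, for $L>0$, the disc $LC$ contains an escaping path exactly when $L\kappa(C)\ge1$.
\end{theorem}

By (b) and (d), both constants in (a) are optimal.

\section{Recall and Notations}
We write $\overline B(a,r)$ for a closed ball and $\theta^+=\max(\theta,0)$. We fix a dense sequence $(a_k)_{k\ge0}$ in $Y$.

A mapping $G$ between normed spaces is Hadamard differentiable at $x$ if some bounded linear operator $D_HG(x)$ satisfies
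\[
\frac{G(x+t_nv_n)-G(x)}{t_n}-D_HG(x)v_n\longrightarrow0
\]
whenever $t_n>0$, $t_n\to0$ and $(v_n)$ converges. By extraction, the same limit holds whenever $(v_n)$ stays in a compact set. Constant sequences $(v_n)$ define the G\^ateaux differential $D_GG(x)$. The two notions coincide for locally Lipschitzian mappings.

Hadamard differentiability at $x$ implies
\begin{equation}\label{calm}
\|G(x')-G(x)\|=O(\|x'-x\|)\qquad(x'\to x).
\end{equation}
Otherwise there are $x_n$ with $0<\|x_n-x\|<n^{-2}$ and $\|G(x_n)-G(x)\|>n^2\|x_n-x\|$. Then $t_n=n\|x_n-x\|$ and $v_n=(x_n-x)/t_n$ contradict the definition.

A sequence $(c_n)$ is \emph{slow} when $\|c_{n+1}-c_n\|\to0$. The \emph{polygonal path} through a sequence $(c_n)$ equals $c_n$ at $s=n$ and is affine in between. If $(c_n)$ is slow, this path $\gamma$ satisfies
\begin{equation}\label{poly}
\lim_{s\to\infty}\|\gamma(s+\sigma)-\gamma(s)\|=0,\qquad
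\liminf_{s\to\infty}\|\gamma(s)-a\|=\liminf_{n\to\infty}\|c_n-a\|
\end{equation}
for all $\sigma\ge0$ and $a\in Y$. Conversely, by uniform continuity on bounded intervals, every path can be sampled at times $s_n\to\infty$ so as to give a slow sequence.

We use Schauder's theorem in the following form; see \cite{GD}.

\begin{theorem}\label{schauder}
A continuous mapping of a nonempty closed convex subset of a Banach space into itself, with relatively compact range, has a fixed point.
\end{theorem}

The next lemma is a sequential form of the continuation principle of Leray--Schauder and Browder \cite{Br}. The device of adding the parameter as an unknown is known; see for instance \cite{SS}.

\begin{lemma}\label{chain}
Let $B$ be a closed ball of a Banach space $Z$. Let $\Psi:\,]0,t_0]\times B\to B$ be continuous, with $\Psi([\tau,t_0]\times B)$ relatively compact for each $\tau\in\,]0,t_0]$. Then there are $t_n\to0$ and a slow sequence $(w_n)$ such that $\Psi(t_n,w_n)=w_n$.
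\end{lemma}

\begin{proof}
Let $\Sigma=\{(t,w):\Psi(t,w)=w\}$. For $j\ge0$, the part of $\Sigma$ where $2^{-j-1}t_0\le t\le2^{-j}t_0$ is compact. We cover it by finitely many open balls of $\R\times Z$, centered in it and of radius $2^{-j-3}t_0$, which we call the balls of level $j$. We join two balls by an edge when they meet. Balls whose levels differ by at least $2$ are disjoint, so this graph is locally finite.

Let $\mathcal V$ be the union of the components of the graph which contain a ball of level $0$. Suppose that $\mathcal V$ is finite, and choose $\tau\in\,]0,t_0[$ such that $t>\tau$ on all the balls of $\mathcal V$. The compact set $\Sigma\cap\{t\ge\tau\}$ splits into the part $\Sigma'$ covered by the balls of $\mathcal V$ and the part $\Sigma''$ covered by the other balls. These parts are disjoint and relatively open, hence compact. The points with $t=t_0$ lie in $\Sigma'$, and those with $t=\tau$ lie in $\Sigma''$.

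Take a continuous $\sigma:[\tau,t_0]\times B\to[\tau,t_0]$ equal to $\tau$ on $\Sigma'$ and to $t_0$ on $\Sigma''$. By Theorem \ref{schauder}, the mapping $(\sigma,\Psi)$ has a fixed point. It lies in $\Sigma\cap\{t\ge\tau\}$, but it can lie neither in $\Sigma'$ nor in $\Sigma''$.

Hence $\mathcal V$ is infinite, and so is one of its finitely many components. K\"onig's lemma gives an infinite sequence of distinct balls, each meeting the next. Their levels tend to infinity, and their centers are the required $(t_n,w_n)$.
\end{proof}

\section{Proof of Theorem \ref{rule}}

\subsection{To produce an escaping path}
The following lemma is the link between $(L_C)$ and the geometry of $C$.

\begin{lemma}\label{escape}
Let $C$ be a disc and let $(\eta_n)_{n\ge1}$ be a bounded slow sequence in $Y$ with $\liminf\|\eta_n\|>0$. Suppose that
\[
\forall a\in Y,\qquad d_n(a):=\dist\big(\eta_n,\|\eta_n-a\|\,C\big)\longrightarrow0.
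\]
Then $C$ contains an escaping path.
\end{lemma}

\begin{proof}
A diagonal argument gives positive numbers $\delta_n\to0$ such that $\|\eta_{n+1}-\eta_n\|=o(\delta_n)$ and $d_n(a_k)=o(\delta_n)$ for each $k$. We set
\[
\varepsilon_n=\sup_{m\ge1}\delta_m\min(1,m/n)\ge\delta_n.
\]
This sequence is nonincreasing and tends to $0$, and $n\varepsilon_n$ is nondecreasing. Hence $\varepsilon_n/\varepsilon_{n+1}\to1$.

Let $|\cdot|_n$ be the Minkowski functional of $C+\overline B(0,\varepsilon_n)$. It is a norm, it is at most $1$ on $C$, and, for a constant $M$ independent of $n$,
\[
M^{-1}\|y\|\le|y|_n\le\varepsilon_n^{-1}\|y\|,\qquad
|y|_n\le|y|_{n+1}\le\frac{\varepsilon_n}{\varepsilon_{n+1}}|y|_n.
\]
Put $m_n=|\eta_n|_n$. Then $m_n\le\|\eta_n-a_k\|+d_n(a_k)/\varepsilon_n$ for each $k$. By density,
\begin{equation}\label{mn}
\forall a\in Y,\qquad\liminf_{n\to\infty}\big(\|\eta_n-a\|-m_n\big)\ge0.
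\end{equation}
In particular $(m_n)$ is bounded. After deleting finitely many terms, it is also bounded away from $0$. Moreover
\[
|m_{n+1}-m_n|\le\frac{\|\eta_{n+1}-\eta_n\|}{\varepsilon_{n+1}}+\Big(\frac{\varepsilon_n}{\varepsilon_{n+1}}-1\Big)m_n\longrightarrow0.
\]
Thus $(\eta_n/m_n)$ is slow. Since $|\eta_n/m_n|_n=1$, there are $c_n\in C$ with $\|c_n-\eta_n/m_n\|\le2\varepsilon_n$, and $(c_n)$ is slow too.

Let $b\in Y$. Along any subsequence on which $m_n$ has a limit $m$, necessarily positive, \eqref{mn} gives
\[
\liminf\|c_n-b\|=m^{-1}\liminf\|\eta_n-mb\|\ge1.
\]
Every subsequence has such a further subsequence, so $(c_n)$ is escaping. Its polygonal path lies in $C$, and is escaping by \eqref{poly}.
\end{proof}

\subsection{To invert the linearized constraints}
Let $Z=Y\times\R^q$ and define $\iota:Z\to E$ by $\iota(\eta,\xi)=(0,\eta)$. The operator $P=I-A\iota$ is given by
\[
P(\eta,\xi)=\big(W\eta,\ \xi-D_Hh(\hat x)(0,\eta)\big),
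\]
so it is compact. By the Riesz--Schauder theory, $A\iota$ has a finite-dimensional kernel and a closed range $Z_1$ of finite codimension. The range of $A$ contains $Z_1$, so it is closed. If $A$ is not onto, a nonzero $(y^*,\mu)\in Z^*$ vanishes on this range, and (a), (b), (c) hold with all $\lambda_i=0$.

From now on $A$ is onto. The operator $A\iota:Z\to Z_1$ has a bounded right inverse $V$. We extend $\iota V$, on a finite-dimensional complement of $Z_1$, to a bounded right inverse $S_0$ of $A$. Then
\[
J:=S_0P\ \text{ is compact},\qquad S:=\iota+J\ \text{ satisfies }AS=I.
\]

\subsection{To solve the equality constraints}
We prove the following assertion.
\begin{equation}\label{tangent}
\begin{array}{c}
\text{For each $v\in\ker A$ there are $t_k>0$ and $v_k\in E$ such that}\\
t_k\to0,\quad v_k\to v,\quad H(\hat x+t_kv_k)=0.
\end{array}
\end{equation}
Fix $v\in\ker A$ and $r>0$, and let $B=\overline B(0,r)\subset Z$. For small $t>0$ and $w=(\eta,\xi)\in B$ we set
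\[
x(t,w)=\hat x+t(v+Sw),\qquad \Phi(t,w)=w-t^{-1}H(x(t,w)).
\]
Since $r$ is arbitrary, it suffices to show that $\Phi(t,\cdot)$ has a fixed point in $B$ for some arbitrarily small values of $t$.

We have $A(x(t,w)-\hat x)=tw$. Writing $\rho(x)=h(x)-D_Hh(\hat x)(x-\hat x)$, we obtain
\begin{equation}\label{phi}
\Phi(t,w)=t^{-1}\big(R(x(t,w)),\,-\rho(x(t,w))\big).
\end{equation}
For $t_0$ small, $\Phi$ is continuous on $]0,t_0]\times B$ by (ii), and bounded there by \eqref{calm}. Since $J$ is compact, the $U$-component of $x(t,w)$ stays in a compact subset of $U_0$. Furthermore
\[
R(x(t,w))=F(x(t,w))-F(\hat x)-t\big(D_HF(\hat x)(v+Jw)+W\eta\big).
\]
So (iii) shows that $\Phi([\tau,t_0]\times B)$ is relatively compact for each $\tau\in\,]0,t_0]$.

Suppose that, after decreasing $t_0$, no $\Phi(t,\cdot)$ with $0<t\le t_0$ has a fixed point in $B$. We apply Lemma \ref{chain} to the composition of $\Phi$ with the radial retraction of $Z$ onto $B$. We get $t_n\to0$ and a slow sequence $w_n=(\eta_n,\xi_n)$ in $B$ such that
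\begin{equation}\label{eigen}
\|\Phi(t_n,w_n)\|>r,\qquad w_n=\theta_n\Phi(t_n,w_n),\qquad 0<\theta_n<1.
\end{equation}
Along a convergent subsequence of $(w_n)$, Hadamard differentiability and \eqref{phi} would give $\Phi(t_n,w_n)\to0$, contrary to \eqref{eigen}. As $(\xi_n)$ is bounded in $\R^q$, it follows that
\begin{equation}\label{noconv}
(\eta_n)\text{ has no convergent subsequence.}
\end{equation}
With $x_n=x(t_n,w_n)$ we have $\eta_n=\theta_nR(x_n)/t_n$. Under (iv), $\eta_n\to0$. Under (v), $\eta_n$ eventually lies in the compact set $(\|v\|+r\|S\|)C$. Both contradict \eqref{noconv}.

Under (vi), let $a\in Y$ and put
\[
x_n'=\hat x+t_n\big(v+Jw_n+(0,a)\big).
\]
The vectors $v+Jw_n+(0,a)$ stay in a compact set, so $R(x_n')/t_n\to0$. Since $x_n-x_n'=(0,t_n(\eta_n-a))$, condition $(L_C)$ gives, for large $n$,
\[
\eta_n-\theta_n\frac{R(x_n')}{t_n}\in\theta_n\|\eta_n-a\|\,C\subset\|\eta_n-a\|\,C.
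\]
Thus $d_n(a)\to0$. By \eqref{noconv} we also have $\liminf\|\eta_n\|>0$. Lemma \ref{escape} yields an escaping path in $C$, which is excluded. This proves \eqref{tangent}.

\subsection{Proof of (a), (b), (c), (d)}
We number the inequalities so that the active ones are $g_1,\dots,g_s$, where $s\ge0$. Suppose that some $v\in\ker A$ satisfies $D_Hf(\hat x)v>0$ and $D_Hg_i(\hat x)v>0$ for all $i\le s$. By (i), the points $\hat x+t_kv_k$ of \eqref{tangent} are then feasible and strictly better than $\hat x$ for large $k$, which is impossible. Hence the subspace
\[
\big\{(D_Hf(\hat x)v,D_Hg_1(\hat x)v,\dots,D_Hg_s(\hat x)v):v\in\ker A\big\}
\]
misses the open positive orthant of $\R^{s+1}$. By separation, there is a nonzero $(\lambda_0,\dots,\lambda_s)\in\R_+^{s+1}$ such that
\[
\ell:=\lambda_0D_Hf(\hat x)+\sum_{i=1}^s\lambda_iD_Hg_i(\hat x)
\]
vanishes on $\ker A$. Since $x-SAx\in\ker A$ for all $x$, we have $\ell=\ell\circ S\circ A$. We take $(y^*,\mu)=-\ell\circ S\in Z^*$ and $\lambda_i=0$ for $i>s$.

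\subsection{Proof of (e)}
If $\lambda_0=0$, then (d) gives $\ell(v_0)>0$, although $v_0\in\ker A$. So $\lambda_0>0$, and we divide all the multipliers by $\lambda_0$.

\section{Proofs of Theorems \ref{counter} and \ref{finite}}
We write $t$ for the variable in $U=\R$. In each problem below, $D_GF(0)=0$ and $D_Hf(0)(1,0)=1$. Evaluating Theorem \ref{rule}(c) at $(1,0)$ then gives $\lambda_0=0$, and hence $y^*=0$. So the multiplier rule fails, and only the other properties remain to be checked.

\subsection{A common construction}\label{common}
Let $z:\,]0,1]\to Y$ be continuous and bounded, and let $\Lambda:\,]0,1]\to\,]0,\infty[$ be continuous. On $\Omega=\,]-1,1[\,\times Y$ we set $\psi=0$ and $F=0$ for $t\le0$. For $t>0$ we set
\[
\psi(t,y)=\max_{0\le r\le t}\big(r-\Lambda(t)\|y-rz(t)\|\big)^+,\qquad
F(t,y)=\big(t^2+\psi(t,y)\big)z(t).
\]
Since $0\le\psi\le t^+$, both $\psi$ and $F$ are continuous. The mapping $t\mapsto tz(t)$ extends continuously to $[0,1]$, so the range of $F$ lies in the compact set $\{\theta\,tz(t):\theta\in[0,2],\,t\in[0,1]\}$.

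Let $y=F(t,y)$. If $t\le0$, then $y=0$. If $t>0$, then
\begin{equation}\label{sol}
y=rz(t)\quad\text{with}\quad r=t^2+\psi(t,y)>t.
\end{equation}
Indeed, $r\le t$ would give $\psi(t,y)\ge r$, and hence $r\ge t^2+r$.

\subsection{Proof of Theorem \ref{counter}(a)}\label{proofa}
Let $\gamma$ be an escaping path in $C$. We take $z(t)=\gamma(-\ln t)$ and $\Lambda=1$.

We show that $D_H\psi(0)=0$. Let $\tau_n>0$, $\tau_n\to0$ and $(t_n,y_n)\to(t,y)$. We may assume that $t_n>0$, since $\psi(\tau_nt_n,\cdot)=0$ otherwise. For some $r_n\in[0,t_n]$,
\[
\tau_n^{-1}\psi(\tau_nt_n,\tau_ny_n)=\big(r_n-\|y_n-r_nz(\tau_nt_n)\|\big)^+.
\]
Consider any subsequence on which $r_n$ has a limit $r$. If $r=0$, this quantity tends to $0$. If $r>0$, it equals $r_n(1-\|y_n/r_n-z(\tau_nt_n)\|)^+$. This also tends to $0$, because $y_n/r_n$ converges and $\gamma$ is escaping.

It follows that $D_HF(0)=0$ and $R=F$. Since $\psi$ is $1$-Lipschitzian in $y$, condition $(L_C)$ holds. We take $f(t,y)=t-t^2-\psi(t,y)$. By \eqref{sol}, $f\le0=f(0)$ on the feasible set.

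\subsection{Proof of Theorem \ref{counter}(b)}
We have $\chi(C)>0$. By Theorem \ref{values}(a), proved independently in Section 6, there is $L\ge1$ such that $LC$ contains an escaping path. The mapping $F$ just constructed for $LC$ satisfies $F(t,y)\in2L|t|C$. So the data $F(t/(2L),y)$ and $2Lf(t/(2L),y)$ satisfy $(S_C)$ and the other requirements.

\subsection{Proof of Theorem \ref{counter}(c)}
There are $c>1$ and a path $\gamma$ in $C$ such that $\liminf\|\gamma(s)-a\|\ge c$ for all $a$. By sampling and \eqref{poly}, we may assume that $\gamma(s+\sigma)-\gamma(s)\to0$ for each $\sigma\ge0$. We set
\[
\Gamma(r)=\int_0^r\gamma(-\ln\tau)\,d\tau\qquad(0\le r\le1).
\]
Then $\Gamma(r)-\Gamma(r')\in|r-r'|C$. For $r>0$ we have $\Gamma(r)/r=\int_0^\infty\gamma(\sigma-\ln r)e^{-\sigma}d\sigma$. By dominated convergence, $\Gamma(r)/r-\gamma(-\ln r)\to0$ as $r\downarrow0$. Hence
\begin{equation}\label{Gamma}
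\forall a\in Y,\qquad\liminf_{r\downarrow0}\|\Gamma(r)/r-a\|\ge c.
\end{equation}
Fix $1<c'<c''<c$, and then $r_0\in\,]0,1]$ such that $\|\Gamma(r)\|\ge c''r$ on $[0,r_0]$. The function
\[
\varphi(y)=\max_{0\le r\le r_0}\big(c'r-\|y-\Gamma(r)\|\big)^+
\]
is $1$-Lipschitzian, and $\varphi(0)=0$.

For each $a\in Y$ we have $\varphi(\tau a)=0$ when $\tau>0$ is small. Otherwise there are $\tau_n\downarrow0$ and $r_n\in\,]0,r_0]$ with $\|\tau_na-\Gamma(r_n)\|<c'r_n$. Then
\[
(c''-c')r_n\le\tau_n\|a\|\le\Big(c'+\sup_{y\in C}\|y\|\Big)r_n.
\]
So $r_n\to0$, and a subsequence of $\tau_na/r_n$ converges to some $b\in\R a$. Along it, $\limsup\|b-\Gamma(r_n)/r_n\|\le c'$, contrary to \eqref{Gamma}. Therefore $D_G\varphi(0)=0$, and $D_H\varphi(0)=0$ because $\varphi$ is Lipschitzian.

On $\Omega=\{(t,y):t^2+\|y\|<r_0\}$ we take
\[
f(t,y)=t,\qquad F(t,y)=\Gamma\big(t^2+\varphi(y)\big).
\]
The mapping $F$ is Lipschitzian, takes its values in $\Gamma([0,r_0])$, and satisfies $D_HF(0)=0$ and $(L_C)$. If $y=F(t,y)$, then $y=\Gamma(r)$ with
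\[
r=t^2+\varphi(\Gamma(r))\ge t^2+c'r.
\]
Since $c'>1$, we get $r=t=0$ and $y=0$.

\subsection{Proof of Theorem \ref{finite}}
By Riesz's lemma there are unit vectors $c_n\in\spn C$ such that $c_n$ is at distance at least $1/2$ from $\spn(c_0,\dots,c_{n-1})$. For $\theta\in[0,1]$, the distance from $(1-\theta)c_n+\theta c_{n+1}$ to this span is at least
\[
\max\Big(\frac\theta2,\ \frac{1-\theta}2-\theta\Big)\ge\frac18.
\]
Let $\gamma$ be the polygonal path through $(c_n)$. Then no sequence $\gamma(s_k)$ with $s_k\to\infty$ converges. As $\gamma$ is bounded,
\begin{equation}\label{avoid}
\liminf_{s\to\infty}\dist(\gamma(s),N)>0\quad\text{for each finite-dimensional subspace }N\subset Y.
\end{equation}

Choose $b\in\frac14C\setminus\{0\}$ and $b^*\in Y^*$ with $b^*(b)=2$. Each segment of $\gamma$ lies in a multiple of $C$. So there is a continuous $\varepsilon:\,]0,1]\to\,]0,\infty[$ such that
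\[
\varepsilon(t)\gamma(-\ln t)\in\tfrac14C,\qquad\varepsilon(t)\|b^*\|\le1.
\]
We apply the construction of Section \ref{common} with
\[
z(t)=b+\varepsilon(t)\gamma(-\ln t),\qquad\Lambda(t)=\frac1{t\,\varepsilon(t)}.
\]
Since $z(t)\in\frac12C$, we have $F(t,y)\in|t|C$, and (a) follows.

Let $N$ be a finite-dimensional subspace of $Y$ containing $b$. By \eqref{avoid}, for all small $t>0$ we have $\dist(z(t),N)\ge t\varepsilon(t)$. Then $\Lambda(t)\|y-rz(t)\|\ge r$ for all $y\in N$ and $r\ge0$. Thus $\psi=0$ and $F=O(t^2)$ near $0$ in $\R\times N$, which gives (b).

Finally, let $f(t,y)=t-b^*(y)$. Since $b^*(z(t))\ge1$, \eqref{sol} shows that $f\le0$ on the feasible set. So $0$ is a solution, and (c) follows.

\section{Proof of Theorem \ref{values}}

\subsection{Proof of (a)}
If finitely many balls of radius $c$ cover $C$, each path in $C$ visits one of them at arbitrarily large times. Hence $\kappa(C)\le\chi(C)$.

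Let $0<c<\chi(C)$. For each finite-dimensional subspace $N$, some point of $C$ is at distance greater than $c$ from $N$, because bounded subsets of $N$ are precompact. We define inductively
\[
N_n=\spn(a_0,\dots,a_n,c_0,\dots,c_{n-1}),
\]
a point $c_n\in C$ with $\dist(c_n,N_n)>c$, and a functional $y_n^*$ of norm $1$ which vanishes on $N_n$ and satisfies $y_n^*(c_n)>c$. Changing the signs of both $c_n$ and $y_n^*$ if necessary, we ensure that $y_{n-1}^*(c_n)\ge0$ for $n\ge1$. For $y=(1-\theta)c_n+\theta c_{n+1}$ with $\theta\in[0,1]$, we get
\[
\dist(y,N_n)\ge\max\big(y_n^*(y),y_{n+1}^*(y)\big)\ge c\max(1-\theta,\theta)\ge c/2.
\]
The spaces $N_n$ increase and their union is dense. So the polygonal path through $(c_n)$ shows that $\kappa(C)\ge c/2$.

\subsection{Proof of (b)}
Clearly $\kappa(C)\le1$. For $n\ge1$ let $N_n=\spn(a_0,\dots,a_n)$. As $N_n$ is finite-dimensional, each unit vector of $Y/N_n$ is the class of a unit vector of $Y$. Choose unit vectors $c_n$ with $\dist(c_n,N_n)=1$.

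The classes of $c_n$ and $c_{n+1}$ lie on the unit sphere of $Y/N_n$, which is connected. We join them by a finite chain on this sphere with steps smaller than $1/n$, and we lift the chain to unit vectors of $Y$ going from $c_n$ to $c_{n+1}$. The polygonal line through these lifts lies in $C$, at distance at least $1-1/n$ from $N_n$. The concatenation of these lines is an escaping path.

\subsection{Proof of (c)}
The set $C$ is weakly compact, so it is a disc. Put $c=\|T\|_e$. For each compact operator $T_0$ we have $\chi(C)\le\|T-T_0\|$, so $\kappa(C)\le c$.

The number $c^2$ is the maximum of the essential spectrum of $T^*T$. By Weyl's criterion there is an orthonormal sequence $(z_n)$ with $T^*Tz_n-c^2z_n\to0$. Let $z(s)$ run through the quarter circles which join $z_n$ to $z_{n+1}$. Then $Tz(s)$ tends weakly to $0$ and $\|Tz(s)\|\to c$. Hence $\|Tz(s)-a\|^2\to c^2+\|a\|^2$ for each $a$, and this path attains the value $c$.

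\subsection{Proof of (d)}
The set $C$ is closed in $Y$ by Fatou's lemma. It lies in the unit ball of $Y$ and contains the canonical basis $(e_n)$, which is an escaping sequence. So $\chi(C)=1$.

Put $c=2^{1/\beta-1/\alpha}$. The path
\[
\gamma(n+\theta)=(1-\theta)^{1/\alpha}e_n+\theta^{1/\alpha}e_{n+1}\qquad(0\le\theta\le1)
\]
lies in $C$ and has norm at least $c$ in $Y$. Its support moves to infinity, so $\liminf\|\gamma(s)-a\|\ge c$ for each $a\in Y$.

Conversely, suppose that a path $\gamma$ in $C$ satisfies $\liminf\|\gamma(s)-a\|>c$ for each $a$. If $y\in C$ and $|y_i|^\alpha\le1/2$ for all $i$, then
\[
\|y\|_\beta\le\|y\|_\infty^{1-\alpha/\beta}\|y\|_\alpha^{\alpha/\beta}\le c.
\]
So, for all large $s$, some index $i$ satisfies $|\gamma_i(s)|^\alpha>1/2$. This index is unique and locally constant in $s$, hence eventually constant. For this $i$ and all large $s$,
\[
\|\gamma(s)-\gamma_i(s)e_i\|_\beta\le\|\gamma(s)-\gamma_i(s)e_i\|_\alpha\le2^{-1/\alpha}\le c.
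\]
Taking $a=\theta e_i$, where $\theta$ is a cluster value of $\gamma_i(s)$ as $s\to\infty$, we obtain a contradiction.

\section{Two Examples}

\begin{example}[A counterexample of class $C^1$ outside the solution]
Let $Y=L^2(0,\infty)$ and $\nu(s)=s^2/\sqrt{1+s^2}$. Put $\Gamma(0)=0$ and $\Gamma(r)(\omega)=e^{-\omega/r^2}$ for $r>0$. On $]-1,1[\,\times Y$ we define
\[
F(t,y)=\Gamma\Big(\sqrt{t^4+7\|\nu\circ y\|^2}\Big).
\]
For $r>0$ we have $\|\Gamma(r)\|=r/\sqrt2$ and $\|\Gamma'(r)\|=1$, and $\nu$ is Lipschitzian. So $F$ is Lipschitzian and maps bounded sets to relatively compact sets. Since $|\nu(s)|\le\min(|s|,s^2)$, dominated convergence gives $D_GF(0)=0$, hence $D_HF(0)=0$. The function $\nu^2$ has a bounded second derivative and vanishes only at $0$, so $F$ is continuously Fr\'echet differentiable outside the origin.

If $y=F(t,y)$, then $y=\Gamma(r)$ with
\[
r^2=t^4+7r^2\int_0^1\frac{s^3}{1+s^2}\,ds=t^4+\frac72(1-\ln2)\,r^2.
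\]
As $\frac72(1-\ln2)>1$, the origin is the only feasible point. It maximizes $f(t,y)=t$, and the multiplier rule fails there.
\end{example}

\begin{example}[The multiplier rule without Lyusternik's conclusion]
In the setting of Theorem \ref{values}(d), let $1\le L<2^{1/\alpha-1/\beta}$. By Theorems \ref{rule} and \ref{values}, the multiplier rule holds for every problem satisfying (i)--(iii) and $(L_{LC})$.

Let $F_n$ be the mapping of Section \ref{common} for $z\equiv e_n$ and $\Lambda\equiv1$. Let $\zeta_n:\R\to[0,1]$ be continuous, supported in $]2^{-n-1},2^{-n}[$, and equal to $1$ at some $t_n$. We set
\[
F(t,y)=\sum_n\zeta_n(t)F_n(t,y).
\]
This mapping is continuous, with values in the compact set $\bigcup_n[0,2^{1-n}]e_n$. Since $(e_n)$ is an escaping sequence, the argument of Section \ref{proofa} gives $D_HF(0)=0$ and $(L_C)$, hence $(L_{LC})$.

Here $A=\pi$ is onto and $(1,0)\in\ker A$. Nevertheless, by \eqref{sol}, every solution of $y=F(t_n,y)$ satisfies $\|y\|>t_n$. So there is no family of solutions $y(t)=o(t)$ defined for all small $t>0$. Consequently, in \eqref{tangent} the sequence $(t_k)$ cannot be replaced by all small $t$, and Theorem \ref{rule} cannot be obtained from a differentiable implicit function as in \cite{H,B}.
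\end{example}

\end{document}
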